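\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\code}[1]{\langle #1\rangle}

\title{Minimum $t$-Spanning Sets of Motion Primitives Are Hard to Approximate, Even in Convex Euclidean Workspaces of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a smallest set of motion primitives that $t$-spans a state lattice with $n$ vertices can be approximated. Botros and Smith proved that the exact problem is NP-hard. Their reduction uses non-Euclidean costs and a non-convex workspace, and they asked which restrictions make the problem tractable. We prove that, for every fixed rational $t>1$, the problem is NP-hard to approximate within a polynomial factor even when the cost is Euclidean length and the lattice consists of all integer points of a convex polytope of fixed dimension. The factor is $n^{1/48-\varepsilon}$ in dimension $22$, and $n^{1/12-\varepsilon}$ in a dimension depending only on $\varepsilon$. If the workspace may be non-convex, the factor $n^{1/12-\varepsilon}$ holds with Euclidean cost in the plane. We also give a randomized $O(\sqrt n\log n)$-approximation algorithm for all lattices in which costs obey the triangle inequality and the direct motion from the start to each vertex is valid. This class contains all of our hard instances.
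\end{abstract}

\section{Introduction}

A lattice planner searches a regular discretization of a robot's configuration space, moving between vertices by precomputed motions called \emph{primitives}~\cite{pkk}. The same primitives are tried at every vertex, so their number is the branching factor of the search. Fewer primitives make each expansion cheaper, but they also make paths longer. A set of primitives \emph{$t$-spans} the lattice if it reaches every vertex at no more than $t$ times the optimal cost. The minimum $t$-spanning control set (MTSCS) problem asks for a smallest such set.

A heuristic for this problem is given in~\cite{pk}. In~\cite{bs}, Botros and Smith prove that the problem is NP-hard and formulate it as a mixed integer linear program. Both results are extended to lattices with several starting vertices in~\cite{thesis,bs2}. The proof in~\cite{bs} is a reduction from graph spanners, and both its cost function and its non-convex workspace are tailored to the input graph. The authors of~\cite{bs} remark, without proof, that Euclidean lattices in convex workspaces can be handled efficiently in any dimension. They leave the general conditions for tractability open.

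Approximation has been studied extensively for directed graph spanners. They admit an $\tilde O(\sqrt n)$-approximation~\cite{bm}, and no $2^{\log^{1-\varepsilon}n}$-approximation unless NP has quasi-polynomial time algorithms~\cite{ep}. In a graph spanner, however, each edge is paid for separately, whereas one primitive supplies an edge wherever it can be applied. We know of no earlier approximation guarantee or inapproximability bound for the MTSCS problem.

This paper makes two contributions. The first strengthens the hardness theorem of~\cite{bs} from exact optimization to approximation within a polynomial in the number $n$ of vertices (Theorem~\ref{thm:hard}). The result holds for every fixed rational $t>1$, with Euclidean cost, on the integer points of a convex polytope of any fixed dimension $d\geq22$. Thus, unless $\mathrm P=\mathrm{NP}$, the remark in~\cite{bs} does not hold for general convex workspaces. We make no claim about cubes, which are the Euclidean workspaces in the experiments of~\cite{bs}. For non-convex workspaces we obtain polynomial hardness with Euclidean cost in the plane (Corollary~\ref{cor:plane}).

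The second contribution is a randomized algorithm that finds a $t$-spanning set of size $O(\sqrt{n\,\OPT}\log n)$, where $\OPT$ is the minimum size (Theorem~\ref{thm:alg}). It assumes the triangle inequality and that each vertex can be reached from the start by its own direct motion.

Several familiar tools appear in the proofs. The reduction uses a Johnson-type count for Chinese remainder codes (compare~\cite{grs}), the Cayley trick of placing polytopes in separate parallel subspaces~\cite{hrs}, and digit vectors on a strictly convex surface, as in Behrend's construction~\cite{behrend}. The algorithm adapts the union bound over arborescences from~\cite{bm} and combines it with Clarkson's reweighting method~\cite{clarkson}.

\section{Background and Problem Statement}

This section records two facts about convex sets of integer points, and then recalls the model of~\cite{bs}.

\subsection{Preliminaries in Convexity}

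For a finite set $X\subset\Z^d$, write $[X]=\conv(X)\cap\Z^d$. We call $X$ \emph{lattice-convex} if $[X]=X$.

\begin{lemma}\label{lem:split}
Let $X\subset\Z^d$ be finite.
\begin{enumerate}
\item[(a)] Suppose that a linear function with integer coefficients maps $X$ into two consecutive integers, and that both level sets in $X$ are lattice-convex. Then $X$ is lattice-convex.
\item[(b)] If $X$ is lattice-convex, it remains so after any set of vertices of $\conv(X)$ is deleted.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the function takes one of its two extreme values at each point of $[X]$. That point is therefore a convex combination of points of one level set. For (b), a vertex of $\conv(X)$ is not a convex combination of other points of $X$.
\end{proof}

\subsection{State Lattices}

Configurations and motions are elements of a subgroup of $\mathrm{SE}(d)$, whose identity $s$ is the start. Applying a motion $p$ at a configuration $v$ is \emph{valid} if the robot stays inside the workspace $W$. The resulting configuration is then written $v\oplus p$. The \emph{lattice} $L$ generated by a set $B$ of motions consists of $s$ and all configurations reached from $s$ by valid applications of members of $B$. We assume that $n=|L|$ is finite and at least $2$.

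Whenever $v,p,w\in L$, $p\neq s$ and $v\oplus p=w$, the lattice has an \emph{edge} $(v,w)$ with \emph{label} $p$ and cost $c(p)>0$. We put $c(s)=0$. The length of a path is the sum of its edge costs.

Our hardness results concern a point robot that translates along straight lines. In this case $s=0$, and $v\oplus p=v+p$ is valid exactly when the segment from $v$ to $v+p$ lies in $W$.

\begin{definition}[Convex Euclidean Lattice]
A \emph{convex Euclidean lattice} of dimension $d$ is a set $L=\Z^d\cap W$, where $W\subset\R^d$ is a convex polytope containing $0$, with cost $c(p)=\|p\|_2$. It is generated by $B=L$, and $(v,w)$ is an edge exactly when $w-v\in L\setminus\{0\}$.
\end{definition}

The polytope may be taken to have non-empty interior, since a sufficiently small enlargement adds no integer points.

\begin{definition}[Direct Lattice]
A lattice is \emph{direct} if $s\oplus v$ is valid for all $v\in L$, and $c(w)\leq c(v)+c(p)$ for every edge $(v,w)$ with label $p$.
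\end{definition}

Every convex Euclidean lattice is direct.

\subsection{The Minimum $t$-Spanning Control Set Problem}

For $E\subseteq L\setminus\{s\}$, an \emph{$E$-path} is a path whose labels lie in $E$. Let $d^E(v,w)$ be the length of a shortest $E$-path from $v$ to $w$, or $\infty$ if there is none. The set $E$ \emph{$t$-spans} $L$ if $d^E(s,w)\leq t\,c(w)$ for all $w\in L$.

\begin{problem}[MTSCS~\cite{bs}]\label{prob}
\textbf{Input:} A lattice $(L,c)$, with its vertices and edges listed, and a number $t\geq1$.\\
\textbf{Output:} A smallest set that $t$-spans $L$. Its size is denoted $\OPT$.
\end{problem}

\section{Hardness of Approximating MTSCS}

\begin{theorem}\label{thm:hard}
Fix a rational $t>1$ and an integer $D\geq1$. Let
\[
\delta_D=\frac{D}{12(D+3)},
\]
and fix $0<\varepsilon<\delta_D$. On convex Euclidean lattices of dimension $3D+19$, Problem~\ref{prob} is NP-hard to approximate within a factor $n^{\delta_D-\varepsilon}$.
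\end{theorem}

Taking $D=1$ gives the factor $n^{1/48-\varepsilon}$ in dimension $22$, and hence in each larger dimension. As $D$ grows, $\delta_D$ tends to $1/12$. A projection of the same instances gives the following.

\begin{corollary}\label{cor:plane}
Fix a rational $t>1$ and $0<\varepsilon<1/12$. Problem~\ref{prob} is NP-hard to approximate within a factor $n^{1/12-\varepsilon}$ on direct lattices of translations in $\R^2$ with Euclidean cost, where the workspace is a finite union of segments.
\end{corollary}

We reduce from Subset Sum. The lattice has one distinguished goal for each ordered pair among $q$ primes. The intended path to this goal adds up a solution modulo both primes, using primitives that each depend on only one of them. A true solution therefore reaches all $q^2$ goals with few primitives. We first show that such sharing is impossible when there is no solution. We then realize the computation inside a convex set. Convexity creates many additional vertices. These must be spanned by a few additional primitives, without opening a shortcut to the distinguished goals.

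\subsection{A Gap for Subset Sum}

Given non-negative integers $a_1,\dots,a_m,b$ in binary, it is NP-complete to decide whether some $x\in\{0,1\}^m$ has $\sum_i x_ia_i=b$~\cite{gj}. By inserting zeros we may assume that $a_1=a_m=0$, that $b+\sum_ia_i<2^m$, and that $m$ exceeds any given constant. Let $\lambda\geq3$ be an integer constant, chosen later, and put
\[
K=m^\lambda,\qquad q=1024\,mK^3 .
\]
Let $\Pi$ be the set of the first $q$ primes.

A \emph{cell} is a triple $(\pi,i,\rho)$ with $\pi\in\Pi$, $1\leq i\leq m$ and $\rho\in\Z/\pi\Z$. For $x\in\{0,1\}^m$, write $y_i=x_1a_1+\dots+x_ia_i$. A set $Z$ of cells \emph{serves} a pair $(\pi,\pi')\in\Pi^2$ if there is an $x$ such that $y_m\equiv b$ modulo both $\pi$ and $\pi'$, and
\[
(\pi,i,y_i\bmod\pi),\ (\pi',i,y_i\bmod\pi')\in Z
\]
for all $1\leq i\leq m$. The vector $x$ may depend on the pair.

\begin{lemma}\label{lem:gap}
If the Subset Sum instance has no solution and $|Z|\leq Kq$, then $Z$ serves at most $q^2/2$ pairs.
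\end{lemma}
\begin{proof}
A \emph{prefix} is a pair $(i,y_i)$, with $i\geq1$, that arises from some $x$. Its cells are $(\pi,i,y_i\bmod\pi)$ for $\pi\in\Pi$. A non-zero integer of absolute value below $2^m$ has at most $m$ prime divisors. Hence two distinct prefixes share at most $m$ cells.

Call a prefix \emph{heavy} if at least $q/(16K)$ of its cells are in $Z$. There are fewer than $32K^2$ heavy prefixes. Otherwise, inclusion--exclusion on $32K^2$ of them would give
\[
|Z|\geq 2Kq-m\binom{32K^2}{2}>2Kq-512\,mK^4>Kq .
\]
Call a prefix \emph{marginal} if it is not heavy and is obtained from $(0,0)$, or from a heavy prefix, by choosing one more bit. There are at most $64K^2$ marginal prefixes.

Suppose that $x$ witnesses that $(\pi,\pi')$ is served. If some prefix of $x$ is not heavy, then the first such prefix is marginal, and its cells for $\pi$ and $\pi'$ are both in $Z$. This accounts for at most
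\[
64K^2\left(\frac{q}{16K}\right)^2=\frac{q^2}{4}
\]
pairs. Otherwise $(m,y_m)$ is heavy, and both primes divide the non-zero integer $y_m-b$. This accounts for at most $32K^2m^2\leq q^2/4$ pairs.
\end{proof}

\subsection{Construction of the Lattice}

\textbf{Tokens.} Put $\ell=2m$. The computation for a pair $(\pi,\pi')$ will process item $i$ modulo $\pi$ at time $2i-1$, and modulo $\pi'$ at time $2i$. A \emph{token} is a tuple $\theta=(\pi,j,\rho,\xi)$ consisting of a prime $\pi\in\Pi$, a time $1\leq j\leq\ell$, a residue $\rho\in\Z/\pi\Z$ and a bit $\xi$, where $\rho=0$ if $j\leq2$. Its cell is $(\pi,\lceil j/2\rceil,\rho)$. For $j\geq3$, its \emph{predecessors} are the tokens of the form
\[
(\pi,\ j-2,\ \rho-\xi a_{\lceil j/2\rceil},\ \xi'),\qquad \xi'\in\{0,1\}.
\]
For $j\leq2$, its only predecessor is a dummy symbol $*$.

Let $N$ be the number of triples $(\pi,j,\rho)$. By Chebyshev's estimate, $N=O(mq^2\log q)$. Put $\beta=\lceil N^{1/D}\rceil$ and $h=D\beta^2$, and assign distinct vectors $\omega\in\{0,\dots,\beta-1\}^D$ to the triples. The \emph{code} of a token is
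\[
\code{\theta}=\begin{cases}
(\omega,\|\omega\|_2^2,\xi,0)&\text{if $j$ is odd},\\
(\omega,\|\omega\|_2^2,0,\xi)&\text{if $j$ is even},
\end{cases}
\]
and $\code{*}=0$. We call the last two coordinates the first and second \emph{flags}. All codes lie in
\[
X=\Z^{D+3}\cap\big([0,\beta]^D\times[0,h]\times[0,1]^2\big).
\]

\textbf{Registers.} Consider vectors $z=(z_0,z_1,z_2)$ with three \emph{registers} $z_r\in\Z^{D+3}$. Subscripts of $z,Y,S,\mu,\Lambda,e$ and $g$ below are read modulo $3$. Define the following sets.
\begin{itemize}
\item $Y_r$ consists of those $z$ with $z_r=0$ whose other two registers lie in $X$ after taking coordinatewise absolute values. It is the set of integer points of a box, and $\|z\|_\infty\leq h$ on it.
\item $S_r$ consists of those $z$ with $z_{r+1}=0$ and $z_{r-1},z_r\in X$ in which the first flag of $z_{r-1}$ equals the second flag of $z_r$.
\item For a token $\theta$ with predecessor $\theta'$, let $\mu_r(\theta',\theta)$ have $\code{\theta}$ in register $r$, $-\code{\theta'}$ in register $r+1$, and $0$ in register $r-1$. Let $\Lambda_r$ be the set of integer points in the convex hull of all these vectors.
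\item For $(\pi,\pi')\in\Pi^2$, let $z(\pi,\pi')$ have the code of $(\pi,\ell-1,b\bmod\pi,0)$ in register $\ell-1$, the code of $(\pi',\ell,b\bmod\pi',0)$ in register $\ell$, and $0$ in register $\ell+1$. Let $T_0$ be the set of these $q^2$ vectors, and put $T=[T_0]$ and $J=T\setminus T_0$.
\end{itemize}
The sets $Y_r,S_r,\Lambda_r,T$ are lattice-convex, and
\begin{equation}\label{eq:incl}
\Lambda_r\subseteq Y_{r-1},\qquad S_r\subseteq Y_{r+1},\qquad T\subseteq Y_{\ell+1}.
\end{equation}

\begin{lemma}\label{lem:code}
If $\mu\in\Lambda_r$ has the code of a token $\theta$ in register $r$, then $\mu=\mu_r(\theta',\theta)$ for a predecessor $\theta'$ of $\theta$. Moreover, $J$ is lattice-convex.
\end{lemma}
\begin{proof}
Suppose that $\code{\theta}$ is a convex combination, with positive weights, of codes of tokens. Since $\|\omega\|_2^2$ is strictly convex, all of these tokens have the same $\omega$ as $\theta$. Since bits are $0$ or $1$, they also have the same bit. Thus they all equal $\theta$.

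It follows that $\mu$ is a convex combination of the vectors $\mu_r(\theta',\theta)$ for this one token $\theta$. There are at most two such vectors, and if there are two, they differ by a unit coordinate vector. The integer point $\mu$ is therefore one of them. It also follows that every point of $T_0$ is a vertex of $\conv(T)$, so Lemma~\ref{lem:split}(b) applies to $J$.
\end{proof}

\textbf{Vertices.} Add nine coordinates to the registers, with basis vectors
\[
u,\ g_0,g_1,g_2,\ e_0,e_1,e_2,\ \sigma,\ \tau .
\]
The part of a vector in these nine coordinates is its \emph{type}. Put $\kappa_0=0$ and $\kappa_j=\kappa_{j-1}+e_j$. Let $L\subset\Z^{3D+18}$ consist of the following points, for all $r\in\{0,1,2\}$ and $0\leq j\leq\ell$.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Name & Point & Range\\
\midrule
origin & $0$ &\\
steps & $u+z$ & $\|z\|_\infty\leq1$\\
ramp points & $g_r+ku+z$ & $z\in Y_r$, $\|z\|_\infty\leq k\leq h$\\
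 & $g_{\ell+1}+(h+1)u+z$ & $z\in J$\\
moves & $e_r+z$ & $z\in\Lambda_r$\\
states at time $j$ & $\sigma+\kappa_j+z$ & $z\in S_j$\\
goals & $\tau+z$ & $z\in T$\\
move links & $e_r-g_{r-1}-hu$ &\\
state links & $\sigma+\kappa_j-g_{j+1}-hu$ &\\
goal link & $\tau-g_{\ell+1}-(h+1)u$ &\\
exit & $\tau-\sigma-\kappa_\ell$ &\\
\bottomrule
\end{tabular}
\end{center}

The goals $\tau+z(\pi,\pi')$ are the \emph{distinguished} ones. States hold the two most recent tokens, and a move replaces the older token by a successor. The ramps and links provide a second route to all moves, states and undistinguished goals.

\begin{lemma}\label{lem:convex}
The set $L$ is lattice-convex.
\end{lemma}
\begin{proof}
We split $L$ repeatedly using Lemma~\ref{lem:split}(a). The $\tau$-coordinate is $0$ or $1$ on $L$. Where it is $1$, the $\sigma$- and $g_{\ell+1}$-coordinates lie in $\{-1,0\}$, and they separate the exit, the goal link and the goals. Each of these parts is lattice-convex. Where the $\tau$-coordinate is $0$, the $\sigma$-coordinate is $0$ or $1$.

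The part with $\sigma$-coordinate $1$ consists of states and state links. The $g_r$-coordinates lie in $\{-1,0\}$ and separate the states from three classes of links. Each class is a run of consecutive integer points on a line in direction $e_0+e_1+e_2$. On the states, the $e_1$-coordinate minus the $e_2$-coordinate lies in $\{0,1\}$, and so does the $e_2$-coordinate minus the $e_0$-coordinate. These two functions separate the states according to $j\bmod3$. Each resulting class is the product of such a run with one set $S_r$, and is lattice-convex.

In the part with $\sigma$-coordinate $0$, every $e_r$-coordinate is $0$ or $1$. Where it is $1$, we have $e_r+\Lambda_r$ and one move link, which the $g_{r-1}$-coordinate separates. On the remaining points the $g_r$-coordinates lie in $\{0,1\}$. They separate the three ramps from the origin and the steps, and the $u$-coordinate then separates the origin from the steps.

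Finally, let $g_r+ku+z$ be an integer point in the convex hull of a ramp. Then $z\in Y_r$ and $\|z\|_\infty\leq k\leq h+1$. If $k\leq h$, it is a ramp point. If $k=h+1$, it is a convex combination of ramp points with $k=h+1$. Then $r\equiv\ell+1$, and $z\in J$ by Lemma~\ref{lem:code}.
\end{proof}

\subsection{Euclidean Costs}

Put
\[
A=\frac{t+1}{t-1},\quad \Gamma=\frac{2(\ell+1)A+1}{t+1},\quad \gamma=\min\{1,t-1\}.
\]
For $m\geq t$ we have
\begin{equation}\label{eq:Gamma}
A\leq\Gamma\leq(\ell+1)A,\qquad 2(\ell+1)A-\Gamma=t\Gamma-1 .
\end{equation}
Let $f$ be the linear function that vanishes on $u$ and on the registers, and that satisfies
\[
f(g_r)=-1,\qquad f(e_r)=f(\sigma)=A,\qquad f(\tau)=\Gamma .
\]
We will use only the following property of the cost function: there are numbers $M,R>0$ such that, for all $v\in L$,
\begin{equation}\label{eq:cost}
\big|\,c(v)-M|f(v)|\,\big|\leq R,\qquad \gamma M>(n+t)R .
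\end{equation}

To achieve this with Euclidean length, take an integer $R\geq\max_{v\in L}\|v\|_2$ and an integer $M>(n+t)R/\gamma$ for which $Mf$ has integer coefficients. Let
\[
\Phi(v)=(v,Mf(v))\in\Z^{3D+19},\qquad W=\conv(\Phi(L)).
\]
An integer point of $W$ has the form $\Phi(v)$ with $v\in[L]$, and $[L]=L$ by Lemma~\ref{lem:convex}. Thus $\Phi(L)$ is a convex Euclidean lattice. Since $\Phi$ is linear and injective, we may identify this lattice with $L$. The edges are then the pairs $(v,w)$ with $w-v\in L\setminus\{0\}$, and the cost $c(v)=\|\Phi(v)\|_2$ satisfies~\eqref{eq:cost}.

The \emph{variation} of a path is the sum of $|f(p)|$ over the labels $p$ of its edges.

\begin{lemma}\label{lem:var}
Assume~\eqref{eq:cost}, and consider a simple path from $0$ to $v$ with variation $V$. If $V\leq t|f(v)|-\gamma$, its length is less than $t\,c(v)$. If $V\geq t|f(v)|+\gamma$, its length is greater than $t\,c(v)$.
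\end{lemma}
\begin{proof}
The path has fewer than $n$ edges. Its length minus $t\,c(v)$ therefore differs from $M(V-t|f(v)|)$ by at most $(n+t)R<\gamma M$.
\end{proof}

\subsection{Correctness of the Reduction}

\begin{lemma}\label{lem:yes}
Assume~\eqref{eq:cost}. If the Subset Sum instance has a solution, then $\OPT\leq3mq$.
\end{lemma}
\begin{proof}
Let $x$ be a solution. Since $a_m=0$, we may take $x_m=0$. For $\pi\in\Pi$ and $1\leq j\leq\ell$, put
\[
\theta^\pi_j=(\pi,\ j,\ y_{\lceil j/2\rceil}\bmod\pi,\ x_{\lceil j/2\rceil}),
\]
and let $\theta^\pi_{-1}=\theta^\pi_0=*$. Each $\theta^\pi_j$ with $j\geq1$ is a token, because $y_1=0$, and $\theta^\pi_{j-2}$ is one of its predecessors. Let $E$ consist of all steps and links, the exit, the points $g_0,g_1,g_2,\sigma$, and the moves
\[
p^\pi_j=e_j+\mu_j(\theta^\pi_{j-2},\theta^\pi_j).
\]
Then $|E|\leq q\ell+\ell+10+3^{3D+9}\leq3mq$ for large $m$. Each member of $E$ is reached optimally by one edge. For every other vertex $v\neq0$, we give a simple $E$-path with variation at most $t|f(v)|-\gamma$. This suffices by Lemma~\ref{lem:var}.

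\emph{Ramp points.} To reach $g_r+ku+z$, go first to $g_r$. For $i=1,\dots,k$, continue to $g_r+iu+z^{(i)}$, where $z^{(i)}$ is $z$ with each coordinate truncated to $[-i,i]$. These are ramp points, and consecutive ones differ by a step. The variation is $1\leq t-\gamma$.

\emph{Moves, states and undistinguished goals.} By~\eqref{eq:incl} and the definition of $J$, such a vertex $v$ is the sum of a ramp point and a link. Going through that ramp point gives variation $f(v)+2$. Since $f(v)\geq A$, we have $(t-1)f(v)\geq t+1$. Hence $f(v)+2\leq tf(v)-\gamma$.

\emph{Distinguished goals.} To reach $\tau+z(\pi,\pi')$, go first to $\sigma$. For $j=1,\dots,\ell$, apply $p^\pi_j$ if $j$ is odd and $p^{\pi'}_j$ if $j$ is even. After move $j$, registers $j-1$ and $j$ hold the codes for times $j-1$ and $j$, and register $j+1$ is zero. The two flags compared in $S_j$ are both $0$ if $j$ is odd, and both $x_{j/2}$ if $j$ is even. So each point visited is a state. The last one is $\sigma+\kappa_\ell+z(\pi,\pi')$, from which the exit leads to the goal. By~\eqref{eq:Gamma}, the variation is $2(\ell+1)A-\Gamma=t\Gamma-1$.
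\end{proof}

\begin{lemma}\label{lem:no}
Assume~\eqref{eq:cost}. If the Subset Sum instance has no solution, then $\OPT>(K-1)q$.
\end{lemma}
\begin{proof}
Suppose that $E$ $t$-spans $L$ and $|E|\leq(K-1)q$. Form a set $Z$ from the $q$ cells $(\pi,1,0)$ together with the cell of $\theta$ for each move $e_r+z\in E$ in which $z_r$ is the code of a token $\theta$. Then $|Z|\leq Kq$.

Say that a state $\sigma+\kappa_j+z$ with $j\geq2$ \emph{belongs to} $(\pi,\pi')$ if $z_{j-1}$ and $z_j$ are codes of tokens with times $j-1$ and $j$, where the token with odd time has prime $\pi$ and the other has prime $\pi'$. The goal $\tau+z(\pi,\pi')$ also belongs to $(\pi,\pi')$. A vertex belongs to at most one pair. By Lemma~\ref{lem:gap} and the inequality $|E|<q^2/2$, there is a pair $(\pi,\pi')$ that is not served by $Z$ and to which no member of $E$ belongs.

Take a shortest $E$-path from $0$ to $\tau+z(\pi,\pi')$. It is simple, and we follow it backwards. Each edge expresses its endpoint as a sum of two points of $L$, namely the preceding vertex and a label in $E$.

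\emph{The last edge.} Exactly one summand has $\tau$-coordinate $1$, so it is a goal, the goal link or the exit. If it is a goal, the other summand has type zero and is the origin. The label is then the distinguished goal itself, which is not in $E$. If it is the goal link, the other summand is $g_{\ell+1}+(h+1)u+z(\pi,\pi')$. This point is not in $L$, because $z(\pi,\pi')\notin J$. So the summands are the exit and the state
\[
w_\ell=\sigma+\kappa_\ell+z(\pi,\pi').
\]
This state belongs to $(\pi,\pi')$ and hence is not in $E$. It is therefore the preceding vertex.

\emph{No ramp point is used.} Suppose that a ramp point occurs as a vertex or as a label on the subpath from $0$ to $w_\ell$. Ramp points have $f=-1$, so the decreases of $f$ along this subpath total at least $1$. Its variation is then at least $f(w_\ell)+2=(\ell+1)A+2$. By~\eqref{eq:Gamma}, the whole path has variation at least $t\Gamma+1$. By Lemma~\ref{lem:var} the path is too long, a contradiction.

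\emph{Earlier edges.} Suppose that the path contains a state $w_j=\sigma+\kappa_j+z$ with $j\geq3$ that belongs to $(\pi,\pi')$. Write $z_{j-1}=\code{\theta_{j-1}}$ and $z_j=\code{\theta_j}$, and consider the edge entering $w_j$. Both summands have $\tau$-coordinate $0$, and exactly one has $\sigma$-coordinate $1$. If that one were a state link, the other would have a positive $g_r$-coordinate and would be a ramp point. So it is a state $\sigma+\kappa_{j'}+z'$, and the other summand has type $\kappa_j-\kappa_{j'}$.

The only points of $L$ with type in the span of $e_0,e_1,e_2$ are the origin and the moves. The origin is excluded because $w_j\notin E$. Hence $j'=j-1$, and the other summand is a move $e_j+\mu$ with $\mu\in\Lambda_j$. Since $z'\in S_{j-1}$, we have $z'_j=0$, so register $j$ of $\mu$ equals $\code{\theta_j}$. Lemma~\ref{lem:code} gives $\mu=\mu_j(\theta_{j-2},\theta_j)$ for a predecessor $\theta_{j-2}$ of $\theta_j$. As $z_{j+1}=0$ and $j+1\equiv j-2\pmod 3$, we obtain
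\[
z'_{j-2}=\code{\theta_{j-2}},\qquad z'_{j-1}=\code{\theta_{j-1}} .
\]
Thus $w_{j-1}=\sigma+\kappa_{j-1}+z'$ belongs to $(\pi,\pi')$ and is not in $E$. It is the preceding vertex, and the move is the label. In particular, the cell of $\theta_j$ is in $Z$.

By induction we obtain states $w_\ell,\dots,w_2$ and tokens $\theta_\ell,\dots,\theta_1$. The cells of all these tokens are in $Z$; for $\theta_1$ and $\theta_2$ this holds because their residues are $0$. The flag condition on $w_{2i}$ says that $\theta_{2i-1}$ and $\theta_{2i}$ have the same bit, which we call $x_i$. The predecessor relation and $a_1=0$ show that their residues are $y_i\bmod\pi$ and $y_i\bmod\pi'$. For $i=m$ these are the residues of $b$. So $Z$ serves $(\pi,\pi')$, contrary to the choice of the pair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The set $L$ has $O(h+\ell)$ types and $O(\beta^{2D+4})$ points of each type. Hence $n=O(mN^{2+6/D})$. For large $m$ we have $N\leq m^{6\lambda+4}$, and so
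\[
n\leq m^{\lambda/\delta_D+34}.
\]
The sets $\Lambda_r$ and $T$ can be listed by testing each point of the boxes in~\eqref{eq:incl} with a linear program. Thus $\Phi(L)$ is constructed in polynomial time.

The bounds of Lemmas~\ref{lem:yes} and~\ref{lem:no} differ by a factor $(K-1)/(3m)\geq m^{\lambda-2}$. Choose the constant $\lambda$ so that
\[
\frac{\lambda-2}{\lambda/\delta_D+34}\geq\delta_D-\varepsilon .
\]
An approximation within $n^{\delta_D-\varepsilon}$ then decides Subset Sum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plane}]
Choose $D$ with $\delta_D>1/12-\varepsilon/2$, and construct $L\subset\Z^d$, with $d=3D+18$, as above for $\varepsilon/2$. It suffices to realize the same labelled graph in the plane with a Euclidean cost that satisfies~\eqref{eq:cost}.

Let $Q$ be an integer exceeding $1+|v_iw_k-w_iv_k|$ for all $v,w\in L-L$ and all coordinates $i,k$. Define
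\[
\alpha(v)=\Big(\sum_{i=1}^dQ^iv_i,\ \sum_{k=1}^dQ^{kd}v_k\Big).
\]
For linearly independent $v,w\in L-L$,
\[
\det(\alpha(v),\alpha(w))=\sum_{i,k}Q^{i+kd}(v_iw_k-w_iv_k)\neq0,
\]
since the exponents are distinct and the highest non-zero term dominates.

Put $\Psi(v)=(Mf(v),0)+\alpha(v)$, and take an integer $R\geq\max_{v\in L}\|\alpha(v)\|_2$. For independent $v,w\in L-L$, the determinant of $\Psi(v)$ and $\Psi(w)$ is an affine function of $M$ that is non-zero at $M=0$. There are at most $n^4$ such functions. In polynomial time we can therefore choose an integer $M>(n+t)R/\gamma$ at which none of them vanishes. Then $\Psi$ maps independent pairs in $L-L$ to independent pairs. Since $L$ is not contained in a line, $\Psi$ is also non-zero on each non-zero member of $L-L$. The cost $c(v)=\|\Psi(v)\|_2$ satisfies~\eqref{eq:cost}.

Let $W$ be the union of all segments joining two points of $\Psi(L)$. For $v,p\in L$ with $p\neq0$, we claim that $\Psi(v)\oplus\Psi(p)$ is valid exactly when $v+p\in L$. If $v+p\in L$, this is clear. Conversely, suppose that the motion lies in $W$. One of the finitely many segments, say from $\Psi(w)$ to $\Psi(w')$, contains a sequence of distinct points of the motion converging to its endpoint. This segment lies on the line of the motion and contains the endpoint. By the choice of $M$, both $w$ and $w'$ lie on the line $v+\R p$, on which $\Psi$ is injective. So $v+p$ lies between $w$ and $w'$, and $v+p\in L$ by Lemma~\ref{lem:convex}.

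Thus $B=\Psi(L)$ generates the lattice $\Psi(L)$ in $W$. This lattice is direct and has the same labelled graph as $L$.
\end{proof}

\section{Computing an Approximate MTSCS}

By Theorem~\ref{thm:hard}, a polynomial loss is unavoidable for efficient deterministic algorithms unless $\mathrm P=\mathrm{NP}$, and for randomized ones unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We now show that a loss of about $\sqrt n$ is enough on direct lattices. Costs need not be symmetric, and motions need not commute. Arithmetic operations and comparisons on costs are counted as single steps; for rational data the algorithm is also polynomial in the bit model.

\begin{theorem}\label{thm:alg}
There is a randomized polynomial-time algorithm that, given a direct lattice and $t\geq1$, always returns a $t$-spanning set. With probability at least $1-2^{-n}$, this set has size at most
\[
13\sqrt{n\,\OPT}\,\ln n+2 .
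\]
\end{theorem}

\subsection{Properties of Spanning Control Sets}

For $F\subseteq L\setminus\{s\}$ and $w\in L$, let
\[
U_F(w)=\{v\in L:\ c(v)+d^F(v,w)\leq t\,c(w)\}.
\]
This set contains $w$. It contains $s$ exactly when $F$ reaches $w$ within the required cost. If it does not contain $s$, we call $w$ \emph{open}. Since the lattice is direct, an open vertex $w$ is reached within the required cost as soon as any one member of $U_F(w)$ is added to $F$.

\begin{definition}[Improving Primitive]
Let $P$ be an \emph{in-tree} with root $w$, that is, a tree of lattice edges directed towards $w$. Let $d_P(v)$ be the length of the tree path from $v$ to $w$, with $d_P(v)=\infty$ for $v\notin P$. A primitive $p$ \emph{improves} $P$ if it labels an edge $(v,v')$ with $v'\in P$ such that
\begin{align*}
c(p)+d_P(v')&<d_P(v),\\
c(v)+c(p)+d_P(v')&\leq t\,c(w).
\end{align*}
Let $I(P)$ be the set of primitives that improve $P$.
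\end{definition}

The next lemma is an analogue of Claim~5 in~\cite{bm}, restricted to vertices from which $w$ can still be reached within its budget.

\begin{lemma}\label{lem:tree}
Let $L$ be direct.
\begin{enumerate}
\item[(a)] If $P$ is an in-tree not containing $s$, then every $t$-spanning set meets $I(P)$.
\item[(b)] Given $F$ and $w$, one can compute an in-tree $P$ with root $w$ and vertex set $U_F(w)$ such that $F\cap I(P)=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $E$ be $t$-spanning and let $w$ be the root of $P$. Take an $E$-path $s=v_0,\dots,v_j=w$ of length at most $t\,c(w)$. Let $l_i$ be the length of its part from $v_i$ to $w$. We have $d_P(v_0)>l_0$ and $d_P(v_j)=l_j=0$. So for some $i$, $d_P(v_{i-1})>l_{i-1}$ and $d_P(v_i)\leq l_i$. The label $p\in E$ of $(v_{i-1},v_i)$ satisfies
\[
c(p)+d_P(v_i)\leq l_{i-1}<d_P(v_{i-1}).
\]
The triangle inequality gives $c(v_{i-1})+l_{i-1}\leq l_0\leq t\,c(w)$. Hence $p\in I(P)$.

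(b) Compute a tree of shortest $F$-paths into $w$. Suppose that $v\in U_F(w)$ and that its outgoing tree edge $(v,v')$ has label $p$. Then $c(v')\leq c(v)+c(p)$, which gives $v'\in U_F(w)$. So the restriction of the tree to $U_F(w)$ is an in-tree $P$, on which $d_P(v)=d^F(v,w)$.

If some $p\in F$ improved $P$ through an edge $(v,v')$, then $d^F(v,w)\leq c(p)+d_P(v')$. The second inequality in the definition would give $v\in U_F(w)$, and the first would give $d^F(v,w)<d_P(v)$. This is a contradiction.
\end{proof}

\subsection{Description of the Algorithm}

We look for a small set $F$ such that $U_F(w)$ is large for every open $w$. A few further primitives then meet all of these sets. While some set $U_F(w)$ is small, Lemma~\ref{lem:tree} identifies primitives that should be sampled more often.

For a guess $k\in\{1,\dots,n-1\}$ of $\OPT$, let $r=\lceil\sqrt{n/k}\,\rceil$, and give each member of $L\setminus\{s\}$ weight $1$. A \emph{run} repeats the following round at most $\lceil24n\ln n\rceil+4$ times.

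\textbf{Sample:} Form $F$ from $\lceil6kr\ln n\rceil$ independent draws, each with probabilities proportional to the weights.

\textbf{Complete:} If $|U_F(w)|>r$ for every open $w$, greedily choose a set $H\subseteq L\setminus\{s\}$ that meets all of these sets. Return $F\cup H$ and end the run.

\textbf{Reweight:} Otherwise, take an open $w$ with $|U_F(w)|\leq r$, and its tree $P$ from Lemma~\ref{lem:tree}(b). If $I(P)$ has at most a $1/(2k)$ fraction of the total weight, double the weight of each of its members.

The algorithm performs $n$ independent runs for each $k$. It outputs the smallest set returned, or $L\setminus\{s\}$ if no set is returned.

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The running time is polynomial. Every possible output $t$-spans $L$, because $L$ is direct. Consider a run with $k=\OPT$.

Each greedy choice meets at least an $r/n$ fraction of the remaining sets, so $|H|\leq(n/r)\ln n+1$. Since $\sqrt{n/k}\leq r\leq2\sqrt{n/k}$, any set returned by this run has size at most $13\sqrt{nk}\ln n+2$. It remains to show that the run returns a set with probability at least $1/2$.

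An in-tree with at most $r$ vertices is determined by its root and at most $r-1$ edges, so there are at most $n^{2r}$ such trees. If $I(P)$ has more than a $1/(2k)$ fraction of the weight, then $F$ misses it with probability at most $e^{-3r\ln n}$. Hence, with probability at least $1-n^{-r}\geq1/2$, the sample meets $I(P)$ for all such trees $P$ at once. The tree chosen for reweighting has $F\cap I(P)=\emptyset$. Therefore each round returns a set or doubles weights with probability at least $1/2$, whatever happened in earlier rounds.

Fix an optimal set. By Lemma~\ref{lem:tree}(a), each doubling affects one of its $k$ members. Each doubling also multiplies the total weight by at most $1+1/(2k)$. After $j$ doublings we thus have
\[
2^{j/k}\leq n\,e^{j/(2k)},
\]
which gives $j\leq6k\ln n$. Without the limit on rounds, the run would therefore return a set after at most $12k\ln n+2$ rounds in expectation. By Markov's inequality, it does so within the limit with probability at least $1/2$.
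\end{proof}

\section{Two Special Cases of Euclidean Lattices}

The condition $t>1$ in Theorem~\ref{thm:hard} is needed. For $t=1$, every path from $0$ to $v$ within the required cost runs straight along the segment to $v$. A vertex whose coordinates have greatest common divisor $1$ must then be chosen as a primitive. By convexity, repeating such primitives reaches every other vertex. So these vertices form the unique optimal set.

The grids considered in~\cite{bs} are generated by the canonical basis, while the lattices of Theorem~\ref{thm:hard} are not. If the dimension is allowed to grow, exact optimization remains hard under this additional restriction.

\begin{proposition}
For $t=3/2$, with the dimension part of the input, Problem~\ref{prob} is NP-hard on convex Euclidean lattices generated by the canonical basis.
\end{proposition}
\begin{proof}
We reduce from Vertex Cover~\cite{gj}. Given a graph on $\{1,\dots,d-1\}$, let $b_0,\dots,b_{d-1}$ be the canonical basis of $\R^d$. Let $L$ consist of $0$, the basis vectors, the points $b_0+b_i$ for $i\geq1$, and the points $b_0+b_i+b_j$ for all edges $ij$. As a subset of $\{0,1\}^d$, this set is lattice-convex. It is generated by the basis in the workspace $\conv(L)$.

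The labels on a path from $0$ to $v$ partition the support of $v$. Hence all $d$ basis vectors must be chosen. They reach $b_0+b_i$ within the required cost, since $2\leq\frac32\sqrt2$. Since $1+\sqrt2\leq\frac32\sqrt3<3$, the point $b_0+b_i+b_j$ is reached within the required cost exactly when it, $b_0+b_i$ or $b_0+b_j$ is chosen. In the first case it can be replaced by $b_0+b_i$. Thus $\OPT-d$ is the minimum size of a vertex cover.
\end{proof}

\section{Conclusions and Future Work}

Euclidean cost, a convex workspace, fixed dimension and a fixed rational $t>1$ do not together make the MTSCS problem tractable, even approximately. On direct lattices, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best exponent in an approximation ratio $n^{\delta}$ achievable in randomized polynomial time lies between $1/12$ and $1/2$. We have not determined its exact value.

Our convex instances need dimension at least $22$, and our planar instances need a non-convex workspace. The complexity of convex Euclidean lattices in dimensions two and three is not settled here. Neither is that of box-shaped workspaces with Euclidean or Dubins cost.

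\begin{thebibliography}{99}

\bibitem{pkk} M. Pivtoraiko, R. A. Knepper, and A. Kelly, ``Differentially constrained mobile robot motion planning in state lattices,'' \emph{J. Field Robotics}, vol.~26, no.~3, pp.~308--333, 2009.

\bibitem{pk} M. Pivtoraiko and A. Kelly, ``Kinodynamic motion planning with state lattice motion primitives,'' in \emph{Proc. IEEE/RSJ IROS}, 2011.

\bibitem{bs} A. Botros and S. L. Smith, ``Computing a minimal set of $t$-spanning motion primitives for lattice planners,'' in \emph{Proc. IEEE/RSJ IROS}, 2019. arXiv:1903.10483.

\bibitem{thesis} A. Botros, ``Lattice-based motion planning with optimal motion primitives,'' Ph.D. thesis, University of Waterloo, 2021.

\bibitem{bs2} A. Botros and S. L. Smith, ``Spatio-temporal lattice planning using optimal motion primitives,'' \emph{IEEE Trans. Intelligent Transportation Systems}, 2023. arXiv:2107.11467.

\bibitem{bm} A. Bhattacharyya and K. Makarychev, ``Improved approximation for the directed spanner problem,'' arXiv:1012.4062, 2010.

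\bibitem{ep} M. Elkin and D. Peleg, ``The hardness of approximating spanner problems,'' \emph{Theory Comput. Syst.}, vol.~41, no.~4, pp.~691--729, 2007.

\bibitem{grs} O. Goldreich, D. Ron, and M. Sudan, ``Chinese remaindering with errors,'' \emph{IEEE Trans. Inform. Theory}, vol.~46, no.~4, pp.~1330--1338, 2000.

\bibitem{hrs} B. Huber, J. Rambau, and F. Santos, ``The Cayley trick, lifting subdivisions and the Bohne--Dress theorem on zonotopal tilings,'' \emph{J. Eur. Math. Soc.}, vol.~2, pp.~179--198, 2000.

\bibitem{behrend} F. A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~32, pp.~331--332, 1946.

\bibitem{clarkson} K. L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol.~42, no.~2, pp.~488--499, 1995.

\bibitem{gj} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. W. H. Freeman, 1979.

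\end{thebibliography}

\end{document}
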